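# A SHORT PROOF OF PARTIAL OPTIMALITY FOR SUPERMODULAR DECOMPOSITION ON BIPARTITE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a pairwise (max,+) labeling problem on a bipartite graph be the sum of a supermodular and a submodular problem, whose optimal labelings use the same sets of labels at each vertex. Shekhovtsov proved that every optimal labeling of the sum lies between the lowermost and uppermost optimal labelings of the supermodular part. We give a simpler proof: take two optimal labelings of a summand that are as far apart as possible, and sort them together with a third labeling. An example shows that bipartiteness, which the original statement leaves implicit, cannot be dropped. On arbitrary graphs the proof applies if the submodular part is split into bipartite pieces and all summands agree.

**Introduction.** Finding the most probable configuration of a Markov random field is NP-hard in general. It is therefore useful to have certificates that exclude some labels from all optimal configurations. The main result of [1], its Theorem 5, obtains such a certificate from a decomposition into two solvable problems. We derive it from one inequality for three labelings, applied once to each summand.

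**Problem formulation.** Let $G=(T,E)$ be a finite simple graph. As in [1], its vertices are called *objects* and the elements of $E$ *pairs*. Each object $t$ has a finite nonempty ordered set of labels $K_t$, which we identify with a set of integers. A *node* is an object together with one of its labels. A *labeling* $x$ selects $x_t\in K_t$ for every $t$. A *problem* $q$ consists of real weights $q_t$ and $q_{st}$, and asks to maximize
$$Q(x)=\sum_{t\in T}q_t(x_t)+\sum_{st\in E}q_{st}(x_s,x_t). \tag{1}$$
Let $\Phi(q)$ be the maximum and $\mathrm{OPT}(q)$ the set of maximizers. Put
$$k^{\rm dwn}(q)_t=\min_{x\in \mathrm{OPT}(q)}x_t,\qquad k^{\rm up}(q)_t=\max_{x\in \mathrm{OPT}(q)}x_t .$$
Inequalities between labelings, the minimum $\sqcap$, the maximum $\sqcup$ and the median $\operatorname{med}(x,y,z)$ are all taken object by object.

For two labels, partial optimality is known from roof duality [2], from tree agreement [3] and from bisubmodular relaxations [4]. For more labels, Kovtun [5] used auxiliary supermodular problems. Intervals of labels were later obtained by reduction to two labels [6] and by generalized roof duality [7]. In [8], several of these methods are explained by maps that improve every labeling.

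The shortest earlier proof we know of the theorem in question is that of [1]. Its ingredients also appear in [9, Section 1.5 and Theorem 1]. One first shows that the optimal labelings of a supermodular problem form a lattice, a fact that goes back to Topkis [10]. A given labeling is then improved twice, by a minimum with the top of the lattice and by a maximum with its bottom, and one checks that the improvement is strict. Finally, the construction is repeated for the submodular summand in a partly reversed order, and the two resulting labelings are shown to coincide.

We keep from [1] the improved labeling itself, the addition of improvements over the summands, and the reversal of labels on one colour class. Our Lemma 1 is a case of Lorentz's rearrangement inequality [11], and we include its proof. The step we have not found elsewhere is the choice of a farthest pair in Lemma 2. It yields the extreme labels, the improvement and its strictness at once, without the lattice of optimal labelings. It also treats both summands alike, because a median does not depend on the direction of the order. The whole proof of the main result consists of Lemmas 1 and 2 and the three sentences proving Theorem 2.

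**Upper bound.** A decomposition $q=q^1+\dots+q^m$ gives the bound
$$\Phi(q)\le\sum_i\Phi(q^i). \tag{2}$$
In [1], $m=2$. A *shift* replaces each $q^i$ by $q^i+\Delta^i$, where the $\Delta^i$ have node weights only and sum to zero. The decomposition is *minimal* if no shift lowers the bound. Some shift is always minimal, since the bound is a maximum of finitely many affine functions of the shift and is bounded below.

Let $\mathcal A(S)$ be the set of nodes used by the labelings in $S$. The summands *agree on nodes* if there are nonempty sets $S_i\subseteq\mathrm{OPT}(q^i)$ with $\mathcal A(S_1)=\dots=\mathcal A(S_m)$. The agreement is *complete* if this holds with $S_i=\mathrm{OPT}(q^i)$.

**Supermodular (max,+) problems.** A function $g$ of two labels is *supermodular* if
$$g(i,j')+g(i',j)\le g(i,j)+g(i',j')\qquad\text{whenever } i\le i',\ j\le j', \tag{3}$$
and *submodular* if $-g$ is supermodular. We write $q\in supM$ or $q\in subM$ if all $q_{st}$ have the respective property. The condition $q\in supM$ is equivalent to $Q(x)+Q(y)\le Q(x\sqcap y)+Q(x\sqcup y)$ for all $x,y$. Indeed, one direction follows by summing (3), and the other by taking labelings that differ only on one pair.

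**Definition 1.** *A problem is sortable if each object can be given a direction, increasing or decreasing, so that $q_{st}$ is supermodular when $s$ and $t$ have the same direction, and submodular otherwise.*

Every $q\in supM$ is sortable: give all objects the same direction. If $G$ is bipartite, every $q\in subM$ is sortable: give the two colour classes opposite directions.

**Lemma 1 (Sorting).** *Let $q$ be sortable. For any labelings $x,y,z$ there are labelings $u,v$ such that $\{u_t,v_t\}=\{\min(x_t,y_t,z_t),\max(x_t,y_t,z_t)\}$ for all $t$, and*
$$Q(x)+Q(y)+Q(z)\le Q(u)+Q(\operatorname{med}(x,y,z))+Q(v). \tag{4}$$

*Proof.* Write $x,y,z$ as the rows of a table with one column per object, and sort each column in its direction. The middle row becomes the median. Let $u,v$ be the outer rows.

The sorting can be done two rows at a time: rows 1 and 2, then 2 and 3, then 1 and 2. Such a step preserves the total node weight. On a pair $st$, it matches two labels of $s$ with two labels of $t$, in the same order if the directions coincide and in opposite orders otherwise. By (3), applied to $q_{st}$ or $-q_{st}$, this matching is at least as good as the other one. So no step lowers the total. □

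**Lemma 2 (Farthest pair).** *Let $q$ be sortable, $a=k^{\rm dwn}(q)$ and $b=k^{\rm up}(q)$. Then*
$$Q(\operatorname{med}(x,a,b))>Q(x)\qquad\text{unless } a\le x\le b. \tag{5}$$
*Moreover, there are $y,z\in\mathrm{OPT}(q)$ with $\{y_t,z_t\}=\{a_t,b_t\}$ for all $t$.*

*Proof.* Choose $y,z\in\mathrm{OPT}(q)$, possibly equal, that maximize the distance $\sum_t|y_t-z_t|$. Let $x$ be any labeling with some $x_t$ outside the closed interval between $y_t$ and $z_t$. The labelings $u,v$ of Lemma 1 are then strictly farther apart than $y,z$, so they are not both optimal. Hence $Q(u)+Q(v)<Q(y)+Q(z)$, and (4) gives
$$Q(\operatorname{med}(x,y,z))>Q(x).$$
In particular, no such $x$ is optimal. Thus $\{y_t,z_t\}=\{a_t,b_t\}$ for all $t$, and the displayed inequality is (5). □

For $q\in supM$, the labelings $a=y\sqcap z$ and $b=y\sqcup z$ are themselves optimal, since $Q(a)+Q(b)\ge Q(y)+Q(z)$. They are therefore the lowermost and uppermost optimal labelings of [1]. This observation serves only to match the notation.

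**Minimum characterization.** Lemma 2 also gives the description of minimal decompositions in [1, Statement 1 and Theorem 4]. The proof of the main theorem does not use this section. The necessity argument below is that of [1], put in extremal form. For sufficiency we average two labelings, as in [1], but need no linear programming duality.

**Theorem 1 (Agreement on nodes).** *A decomposition into sortable problems $q^i$ is minimal if and only if they agree on nodes. In that case it can be shifted to a minimal decomposition $(\tilde q^i)$ in complete agreement, with $\mathrm{OPT}(\tilde q^i)\subseteq\mathrm{OPT}(q^i)$ for all $i$.*

*Proof.* Let $(q^i)$ be minimal. Among its minimal shifts satisfying the stated inclusions, choose $(\tilde q^i)$ with the least $\sum_i|\mathrm{OPT}(\tilde q^i)|$. Suppose that some node is used by $\mathrm{OPT}(\tilde q^i)$ but not by $\mathrm{OPT}(\tilde q^j)$. Move a weight $\varepsilon>0$ at this node from $\tilde q^i$ to $\tilde q^j$. For small $\varepsilon$, neither $\Phi(\tilde q^j)$ nor $\mathrm{OPT}(\tilde q^j)$ changes. The value $\Phi(\tilde q^i)$ cannot rise, and by minimality it cannot fall. So $\mathrm{OPT}(\tilde q^i)$ loses exactly its labelings through this node, contrary to our choice. Hence the $\tilde q^i$ agree completely, and the $q^i$ agree with $S_i=\mathrm{OPT}(\tilde q^i)$.

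Conversely, let the $q^i$ agree on a common set of nodes $\mathcal A$, and restrict them to these nodes. Each restricted problem is sortable, has the same maximum as before, and has optimal labelings through all nodes of $\mathcal A$. By Lemma 2 there are $y^i,z^i\in\mathrm{OPT}(q^i)$ such that $\{y^i_t,z^i_t\}$ does not depend on $i$. Evaluate any shift of the unrestricted problems at these labelings. The terms $\Delta^i$ cancel, so
$$2\sum_i\Phi(q^i+\Delta^i)\ge\sum_i\big[Q^i(y^i)+Q^i(z^i)\big]=2\sum_i\Phi(q^i).\qquad\square$$

**Partial optimality.** We now come to the main result.

**Theorem 2 (Partial optimality).** *Let $q=q^1+\dots+q^m$, where the $q^i$ are sortable and in complete agreement on nodes. Then*
$$k^{\rm dwn}(q^1)\le k^*\le k^{\rm up}(q^1)\qquad\text{for every } k^*\in\mathrm{OPT}(q). \tag{6}$$
*In particular, this holds when $G$ is bipartite and $q=q^1+q^2$ with $q^1\in supM$ and $q^2\in subM$ in complete agreement, which is [1, Theorem 5].*

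*Proof.* By agreement, $a=k^{\rm dwn}(q^i)$ and $b=k^{\rm up}(q^i)$ do not depend on $i$. If $x$ violates $a\le x\le b$, then Lemma 2 gives $Q^i(\operatorname{med}(x,a,b))>Q^i(x)$ for every $i$. Summing over $i$ shows that $x$ is not optimal for $q$. □

**Corollary 1.** *The restrictions (6) hold for every minimal decomposition into sortable problems, even if its agreement is not complete.*

*Proof.* Shifts preserve sortability. Apply Theorem 2 to the decomposition $(\tilde q^i)$ of Theorem 1, and use $\mathrm{OPT}(\tilde q^1)\subseteq\mathrm{OPT}(q^1)$. □

**Graphs with odd cycles.** The statement of [1, Theorem 5] does not mention bipartiteness. Its proof uses it through the labelings $k^{2\rm up}$ and $k^{2\rm dwn}$, which are defined by means of a two-colouring. The assumption cannot be omitted.

**Statement 1.** *On a non-bipartite graph, (6) can fail for $q=q^1+q^2$ with $q^1\in supM$ and $q^2\in subM$ in complete agreement on nodes.*

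*Proof.* Take five objects with labels $0,1$. Write $r=x_1+x_2+x_3$ and put
$$Q^1(x)=-4\sum_{j=1}^3|x_j-x_4|-x_5,\qquad Q^2(x)=2r(3-r)+x_5(2-3r).$$
The first problem is supermodular. The second is submodular, because $r(3-r)=2r-2(x_1x_2+x_1x_3+x_2x_3)$.

The set $\mathrm{OPT}(q^1)$ is given by $x_1=x_2=x_3=x_4$ and $x_5=0$. For $r=0,1,2,3$, the values of $Q^2$ are $0,4,4,0$ if $x_5=0$, and $2,3,0,-7$ if $x_5=1$. So $\mathrm{OPT}(q^2)$ is given by $r\in\{1,2\}$ and $x_5=0$. The agreement is complete, and $k^{\rm up}(q^1)_5=0$.

However, $Q^1\le0$ everywhere and $Q^1\le-4$ when $r\in\{1,2\}$. Hence $Q(x)\le0$ whenever $x_5=0$, while $Q(0,0,0,0,1)=1$. Every optimal labeling thus has $x_5=1$. □

More summands remove the obstacle. Each $q_{st}(i,j)$ is the sum of the supermodular function $q_{st}(i,j)+Cij$ and the submodular function $-Cij$, for large $C$. The more careful splitting of [1, Lemma 2] may be used instead. Put all supermodular parts and node weights into $q^1$. Number the objects in binary, and group the submodular parts by the first digit in which their two objects differ. Each group, extended by zero weights, is sortable, with directions given by that digit. Every problem therefore has a decomposition into at most $1+\lceil\log_2|T|\rceil$ sortable problems, and Corollary 1 applies after a minimizing shift. As in [1], the resulting intervals may exclude no label.

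**Conclusion.** In a sortable problem, the median with two farthest optimal labelings strictly improves every labeling that is not between them. When sortable summands agree completely on nodes, this improved labeling is the same for all of them, and partial optimality follows by addition. For a supermodular and a submodular summand on a bipartite graph, this is the theorem of [1].
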